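# Reassigning Risk Attitudes in Coordination Games: Sharp Limits on Intervention Share, Speed, and Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a planner who steers a well-mixed population by making some agents more risk-seeking. The agents play a two-action coordination game under best response with mutations (BRM), and unmodified agents have a common best-response threshold $\tau_L>1/2$. Mohammadi, Fong, and Zhang showed that a *fixed* set of modified agents needs a share $2\tau_L-1$ of a large population to select the payoff-dominant equilibrium, however intense the modification. We determine how far this barrier falls when the planner may change *which* agents are modified.

Suppose the population is large, the mutation probability $\varepsilon$ is small, and one modified agent may be replaced every $s\log(1/\varepsilon)$ revisions. A share $p<\tau_L$ succeeds, with a predetermined schedule and sufficiently high intensity, if
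$$\int_0^{\tau_L-p}\min\Big\{1,\;s\log\frac1{1-x}\Big\}\,dx<1-\tau_L .$$
Under the reverse strict inequality, every policy fails at every intensity. The critical share thus runs from $0$ to $2\tau_L-1$ as $s$ grows.

Without a speed limit, we give necessary and sufficient conditions for selection as $\varepsilon\to0$ in every finite population, both for planners who observe only action counts and for planners who observe individual actions. If instead the population grows first and the modified threshold is below $1-\tau_L$, both planners need a share of order $\varepsilon^\alpha$. We determine $\alpha$ and both leading constants.

## I. Introduction

Stochastic stability predicts which equilibrium of a coordination game a population adopts when its members best respond and occasionally err [1], [2]. For risk-neutral agents with two actions, it predicts the risk-dominant equilibrium, even if everyone earns more at the other one. Risk attitudes can overturn this prediction. Agents who use the entropic risk measure (ERM) and are sufficiently risk-seeking select the payoff-dominant equilibrium [3].

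Mohammadi, Fong, and Zhang [4] turn this observation into an *intervention* problem. A planner raises the risk parameter of a share $p$ of the agents, lowering their best-response threshold from $\tau_L>1/2$ to $\tau_H$. Apart from boundary cases, a large population selects the payoff-dominant equilibrium exactly when a *share condition* $p>2\tau_L-1$ and an *intensity condition* $\tau_H<\max\{1-\tau_L,p/2\}$ both hold.

That planner picks the modified agents once. For an autonomous agent, however, a risk parameter is a setting that can be switched on and off, and the scarce resource may be the number of agents running in a risk-seeking mode at one time. We therefore ask: *how much can reassignment weaken the two conditions, and how does the answer depend on the planner's speed and information?*

The closest earlier work concerns adversaries in graphical coordination games under log-linear learning. Brown, Borowski, and Marden [5] compare fixed, randomly moving, and state-dependent adversaries, with exact results on rings. They also show that, as noise vanishes, one randomly moving adversary is as effective as many. Paarporn et al. [6] obtain tight efficiency bounds for static and stationary dynamic policies on ring graphs. The idea that mobility can substitute for numbers comes from this line of work, and it is related to the sensitivity of stochastic stability to state-dependent mutation rates [7]. Other studies treat two fixed groups with different preferences [8], or compare permanently fixed types with types redrawn at every update [9].

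Our results are matching constructions and lower bounds for the model of [4]. The lower bounds cover randomized, nonstationary, history-dependent policies. The first result locates the transition between fixed and moving interventions. The critical speed is one replacement every $\Theta(\log(1/\varepsilon))$ revisions, and we find the exact critical share on this scale when the planner is free to choose the intensity. The result holds for all large populations and all small $\varepsilon$, so it does not depend on an order of limits.

We then remove the speed limit. For a planner who observes only action counts, the two conditions of [4] survive but constrain different quantities. The share condition concerns how many agents are *ever* modified, and the intensity condition concerns how many are modified *at once*. Observing individual actions weakens the intensity condition by an amount that we compute exactly.

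Finally, for $\tau_H<1-\tau_L$, we let the population grow at a fixed small mutation probability. The critical share is then of order $\varepsilon^\alpha$, where $\alpha=(1-\tau_L-\tau_H)/(\tau_L-\tau_H)$. Uniformly random reassignment is asymptotically optimal among policies that observe only counts.

## II. Preliminaries

We use the game and revision protocol of [4] and let the modified set vary over time.

### A. Coordination game and risk attitudes

Each of $N$ agents chooses $A$ or $B$ and faces an opponent sampled from the whole population, with payoffs
$$\begin{array}{c|cc}&A&B\\\hline A&a&b\\B&c&d\end{array}\qquad a>c,\quad d>b,\quad a>d,\quad d-b>a-c .$$
Thus $A$ is payoff-dominant and $B$ is risk-dominant. An agent with risk parameter $\beta$ values a random payoff $Z$ at $\beta^{-1}\log\mathbb E[e^{\beta Z}]$, or at $\mathbb E[Z]$ if $\beta=0$. She strictly prefers $A$ exactly when the fraction choosing $A$ exceeds a threshold $\tau(\beta)$. The map $\tau$ is a decreasing bijection from $\mathbb R$ onto $(0,1)$ [3, Lemmas 1 and 2].

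Unmodified agents have parameter $\beta_L$, and modified agents have parameter $\beta_H>\beta_L$. Write $\tau_L=\tau(\beta_L)$ and $\tau_H=\tau(\beta_H)$. A higher *intervention intensity* $\beta_H-\beta_L$ means a smaller $\tau_H$.

**Assumption II.1 (Inefficient starting point).** Throughout, $\tau_L>1/2$, and all agents initially choose $B$.

Let $K_L=\lfloor N\tau_L\rfloor$ and $K_H=\lfloor N\tau_H\rfloor$. We break ties toward $B$, so an agent with integer threshold $K$ has best response $A$ exactly when more than $K$ agents choose $A$. The dynamics depend on risk attitudes only through $K_L$ and $K_H$.

### B. Reassignment policies

Let $X_t\subseteq\{1,\dots,N\}$ be the set of agents choosing $A$ at time $t$. We call $q_t=|X_t|$ the *count* and write $x=q/N$. The states with counts $0$ and $N$ are denoted by $C_B$ and $C_A$.

Fix $1\le n<N$ and $\varepsilon\in(0,1/2)$, and put $\ell=\log(1/\varepsilon)$. At step $t$, the planner first chooses a set $S_t$ of $n$ modified agents. One of the $N$ agents is then drawn uniformly. She plays her best response, except that with probability $\varepsilon$ a *mutation* makes her play the other action. Draws and mutations are independent of each other and of the past. An *intervention share* $p$ means $n=\lfloor pN\rfloor$.

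**Definition II.2 (Policies).** A policy computes $S_t$ from a private random seed and its observations. It is

- *informed* if it observes $X_0,\dots,X_t$;
- *anonymous* if it observes only $q_0,\dots,q_t$;
- *open-loop* if it observes only $t$;
- *static* if $S_t$ never changes.

A policy has *period* $R$ if each change of $S_t$ replaces a single agent and any two changes are at least $R$ steps apart. It has *pool size* $m$ if all the sets $S_t$ lie in one fixed set of $m$ agents.

Policies may depend on $N$ and $\varepsilon$. The benchmark is the static case [4, Corollary V.1], where $C_A$ is uniquely stochastically stable if and only if
$$n>2K_L+1-N\quad\text{and}\quad K_H+1<\max\{N-K_L,\;n-K_H\}.\tag{II.1}$$

### C. Long-run frequencies

Consider a step from count $q$ at which $k$ of the $A$-players and $l$ of the $B$-players have best response $A$. The count moves up and down with probabilities
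$$U=\frac{\varepsilon(N-q)+(1-2\varepsilon)l}{N},\qquad D=\frac{(1-\varepsilon)q-(1-2\varepsilon)k}{N}.\tag{II.2}$$
The sum $k+l$ equals $0$ for $q\le K_H$, equals $n$ for $K_H<q\le K_L$, and equals $N$ for $q>K_L$. With $\hat p=\varepsilon+(1-2\varepsilon)n/N$, it follows that
$$U\le\hat p,\qquad D\le(1-\varepsilon)x,\qquad D-U\ge x-\hat p\qquad(q\le K_L).\tag{II.3}$$
The last relation is an equality when $q>K_H$. In particular, *the expected motion of the count is the same under every policy*. Reassignment acts only through fluctuations.

Take any sequence of horizons $T\to\infty$ along which all the limits
$$\mu_q=\lim\frac1T\sum_{t<T}\Pr(q_t=q),\qquad f_q=\lim\frac1T\sum_{t<T}\Pr(q_t=q,\ q_{t+1}=q+1)$$
exist. All our bounds hold for every such sequence. Upward and downward crossings alternate, so $f_q$ is also the frequency of moves from $q+1$ to $q$.

We call $\mathcal E=\{q>K_L\}$ the *efficient region*, since every agent's best response there is $A$. We write $\mu(\mathcal E)=\sum_{q>K_L}\mu_q$.

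**Definition II.3 (Selection).** For fixed $N$, a family of policies indexed by $\varepsilon$ *selects* $C_A$ if $\mu_N\to1$ as $\varepsilon\to0$.

For static policies, this is unique stochastic stability. The next lemma extends the usual birth-death balance relations (see, e.g., [10]) to controlled processes.

**Lemma II.4 (Flow balance).** The following hold under every policy.

(i) Let $0<q<N$. If $U\le\rho_qD$ at every step from count $q$, then $f_q\le\rho_qf_{q-1}$. The same holds with equalities.

(ii) On $\mathcal E$, the frequencies $\mu_q$ are proportional to the $\mathrm{Bin}(N,1-\varepsilon)$ probabilities. Moreover, $f_{K_L}=\kappa\,\mu(\mathcal E)$, where
$$\kappa=\frac{\binom{N-1}{K_L}(1-\varepsilon)^{K_L+1}\varepsilon^{N-K_L}}{\Pr(\mathrm{Bin}(N,1-\varepsilon)>K_L)},\qquad 2^{-N}\le\frac{\kappa}{\varepsilon^{N-K_L}}\le4^N.\tag{II.4}$$

(iii) If, after every history, the process visits $\mathcal E$ within $L$ steps with probability at least $\zeta$, then $1-\mu(\mathcal E)\le L\kappa/\zeta$.

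*Proof.* For (i), $f_q$ and $f_{q-1}$ are the time averages of $\mathbb E[U\mathbf 1_{q_t=q}]$ and $\mathbb E[D\mathbf 1_{q_t=q}]$.

For (ii), Eq. (II.2) gives $\mu_q(N-q)(1-\varepsilon)=\mu_{q+1}(q+1)\varepsilon$ when $K_L<q<N$. It also gives $f_{K_L}=\mu_{K_L+1}\varepsilon(K_L+1)/N$. The bounds follow because the denominator of $\kappa$ lies in $[2^{-N},1]$.

For (iii), each stay outside $\mathcal E$ has conditional expected length at most $L/\zeta$. Such stays begin with frequency $f_{K_L}\le\kappa$. ∎

By (ii), selecting $C_A$ is equivalent to $\mu(\mathcal E)\to1$ as $\varepsilon\to0$.

### D. Motivating example: Thirty-four fixed agents or one moving agent

Take $(a,b,c,d)=(4,0,3,2)$, $\beta_L=0$, $\beta_H=2$, and $N=100$, as in [4]. Then $\tau_L=2/3$, $K_L=66$, and $K_H=2$. By Eq. (II.1), a static planner needs $34$ agents.

Now modify one agent, redrawn uniformly at each step. After three mutations, the count can climb to $67$ without further mutations, provided that each reviser happens to be a modified $B$-player. Leaving $\mathcal E$ from $C_A$ still takes $34$ mutations, so Lemma II.4(iii) shows that $C_A$ is selected.

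This is the effect observed in [5]. It uses a reassignment at every step and a mutation probability that is tiny relative to the population size. Sections III and V determine what remains when each of these advantages is removed.

## III. Reassignment Speed and the Critical Intervention Share

In this section, fix $s>0$ and $p\in(0,\tau_L)$, and let $R=\lceil s\ell\rceil$. Define
$$\varphi_s(x)=\min\Big\{1,\;s\log\frac1{1-x}\Big\},\qquad\Phi_s(y)=\int_0^y\varphi_s(x)\,dx,\qquad\Phi=\Phi_s(\tau_L-p),$$
with $\varphi_s(1)=1$.

To interpret $\varphi_s$, suppose a fraction $x$ of the agents have been released from modification but still play $A$. The planner must wait $R$ steps to reach one more agent. None of the released agents revises during this wait with probability $(1-x)^R\approx\varepsilon^{s\log(1/(1-x))}$. A mutation supplies one more $A$-player with probability of order $\varepsilon$. Thus $\varphi_s$ is the exponent of the cheaper option.

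### A. A bound for every informed policy

**Proposition III.1 (Entries into the efficient region are rare).** There are constants $C,N_0,\varepsilon_0>0$, depending only on $s,p,\tau_L$, such that, for $N\ge N_0$ and $\varepsilon\le\varepsilon_0$, every informed policy with period $R$ satisfies
$$f_{K_L}\le(C\ell)^N\varepsilon^{N\Phi-1}.$$

*Proof.* Let $F_t$ be the event that $q_t=K_L+1$, every agent has revised before time $t$, and every agent's latest revision took place at a count of at most $K_L$. We first compare $f_{K_L}$ with $\Pr(F_t)$. We then bound $\Pr(F_t)$ using random variables that the planner cannot influence.

*Step 1: Reduction to $F_t$.* Put $\gamma=(\tau_L-p)/3$, $\rho=1-\gamma$, and $x_0=\tau_L-\gamma$. Take $\varepsilon\le\gamma$, which also gives $\ell>1$.

For $x_0N\le q\le K_L$, Eq. (II.3) gives $D-U\ge\gamma$, and hence $U\le\rho D$. At these counts, the expected increment of $\rho^{-q_t}$ is
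$$\rho^{-q}(1-\rho)(U/\rho-D)\le0.$$
At lower counts, the increment is at most $\rho^{-x_0N-1}$. By optional stopping, a process at count $K_L$ reaches $K_L+1$ within $N^2$ steps with probability at most $\rho+N^2\rho^{K_L-x_0N}$. The probability that some agent is not drawn in these steps is at most $Ne^{-N}$.

For large $N$, each exit from $\mathcal E$ is therefore followed, with conditional probability at least $\gamma/2$, by a stay outside $\mathcal E$ during which everyone revises. If such a stay ends at time $t$, then $F_t$ occurs. Hence
$$f_{K_L}\le\frac2\gamma\sup_t\Pr(F_t).\tag{III.1}$$

*Step 2: Ages.* Extend the draws and mutations to negative times as an i.i.d. sequence. An agent's *age* at time $t$ is the least $i\ge1$ such that she was drawn at step $t-i$. Order the ages as $T_1>\dots>T_N=1$, and set $T_{N+1}=0$.

Reading the draws backward shows that the gaps $G_j=T_j-T_{j+1}$ are independent and geometric on $\{1,2,\dots\}$, with success probabilities $j/N$. Let $Z$ be the number of agents whose latest revision was a mutation. Then $Z\sim\mathrm{Bin}(N,\varepsilon)$, independently of the ages.

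Suppose $F_t$ occurs and $Z=k$. At least $K_L+1-k$ agents last chose $A$ as a best response outside $\mathcal E$, so they were modified at their latest revision. Only $j-1$ agents are older than $T_j$. At most $n+1+T_j/R$ distinct agents were modified during the last $T_j$ steps. Therefore
$$K_L+1-k\le j+n+T_j/R .$$
With $\Delta=(K_L-n-k)^+$, we obtain
$$T_j\ge R(\Delta+1-j),\qquad1\le j\le\Delta.\tag{III.2}$$

*Step 3: An exponential moment.* Let $\lambda_j=(1-1/\ell)\varphi_s(j/N)/s$. This sequence is nondecreasing, and $\lambda_0=0$. Under Eq. (III.2), summation by parts gives
$$\sum_{j=1}^N\lambda_jG_j=\sum_{j=1}^N(\lambda_j-\lambda_{j-1})T_j\ge R\sum_{j=1}^{\Delta}\lambda_j\ge(\ell-1)N\Phi_s(\Delta/N).$$
Since $\varphi_s\le1$ and $\Delta\ge(\tau_L-p)N-k-1$, the right-hand side is at least $(\ell-1)(N\Phi-k-1)$.

For $j<N$, write $1-j/N=e^{-\omega}$. Then $\lambda_j\le(1-1/\ell)\omega$ and $\lambda_j\le1/s$, so
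$$\mathbb E\,e^{\lambda_jG_j}=e^{\lambda_j}\frac{1-e^{-\omega}}{1-e^{\lambda_j-\omega}}\le e^{1/s}\frac{1-e^{-\omega}}{1-e^{-\omega/\ell}}\le\ell e^{1/s}.$$
The last step uses the concavity of $1-e^{-\omega}$. The same bound holds for $G_N=1$. Markov's inequality now yields
$$\Pr(F_t)\le\sum_{k=0}^N\binom Nke^{-\ell k}\big(\ell e^{1/s}\big)^Ne^{-(\ell-1)(N\Phi-k-1)}\le\big(2\ell e^{1+1/s}\big)^N\varepsilon^{N\Phi-1}.$$
Together with Eq. (III.1), this proves the claim. ∎

### B. A matching open-loop schedule

**Proposition III.2 (Anchors and a sliding arc).** Suppose $\tau_H<p$, and let $\gamma>0$. There are constants $C,N_0,\varepsilon_0>0$ such that, for $N\ge N_0$ and $\varepsilon\le\varepsilon_0$, some deterministic open-loop policy with period $R$ has the following property. After every history, the process visits $\mathcal E$ within $N(R+2)$ steps with probability at least
$$C^{-N}\varepsilon^{N(\Phi+\tau_H+\gamma)}.$$

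*Proof.* Let $y=\min\{\tau_L-p,\;1-e^{-1/s}\}$, so that
$$\Phi=s\int_0^y\log\frac1{1-x}\,dx+(\tau_L-p-y).\tag{III.3}$$
Choose an integer $J$ such that $\delta=y/J$ satisfies $2\delta<\min\{\gamma,\;p-\tau_H\}$. Put $h=\lfloor\delta N\rfloor$.

The policy permanently modifies $n-2h$ agents, called *anchors*. For large $N$, there are more than $K_H$ of them. Place all other agents on a cycle. The remaining $2h$ modified agents form an arc of this cycle, occupying positions $\lfloor t/R\rfloor+1,\dots,\lfloor t/R\rfloor+2h$ at step $t$. This policy has period $R$.

Say that $k$ consecutive steps *sweep* a given set of $k$ agents if each of these agents is drawn once. A sweep has probability $k!/N^k\ge e^{-N}$. Starting from any history, consider the following stages.

*Initial stage.* The anchors are swept and all choose $A$. The first $K_H+1$ choices each have probability at least $\varepsilon$, and the others are best responses. From then on, the anchors keep playing $A$ as long as there is no mutation.

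*Stages $j=1,\dots,J$.* Each of these stages lasts $hR$ steps. Relabel the cycle so that the arc is $\{1,\dots,2h\}$ at the start of stage 1. The block $Q_j=\{jh+1,\dots,(j+1)h\}$ is then modified throughout stage $j$. The blocks are disjoint because $Jh\le N-n$.

We require that no mutation occurs in stage $j$, that its first $h(R-1)$ draws avoid $Q_1\cup\dots\cup Q_{j-1}$, and that its last $h$ draws sweep $Q_j$. After stage $j$, the anchors and $Q_1,\dots,Q_j$ all play $A$. Since $R-1\le s\ell$, the avoidance requirements have joint probability at least
$$\prod_{j=1}^J\big(1-(j-1)\delta\big)^{\delta Ns\ell}\ge\exp\Big(-\ell Ns\int_0^y\log\frac1{1-x}\,dx\Big).$$

*Final stage.* A set of $k=(K_L+1-(n-2h)-Jh)^+$ other agents is swept, and each of them chooses $A$. Each choice has probability at least $\varepsilon$, and
$$k\le(\tau_L-p-y+2\delta)N+J+2.$$
The count now exceeds $K_L$.

The stages take at most $N(R+2)$ steps and include $J+2$ sweeps. For small $\varepsilon$, the steps required to have no mutation contribute a factor of at least $(1-\varepsilon)^{N(R+2)}\ge e^{-N}$. By Eq. (III.3), the whole sequence has probability at least
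$$e^{-(J+3)N}\,\varepsilon^{N(\Phi+\tau_H+2\delta)+J+3}.$$
Since $2\delta<\gamma$, the claim follows for large $N$. ∎

### C. The trade-off between share and speed

**Theorem III.3 (Critical share under a speed limit).** Fix $s>0$ and $p\in(0,\tau_L)$. Consider policies with share $p$ and period $\lceil s\log(1/\varepsilon)\rceil$. In each case below, there are $\nu,N_0,\varepsilon_0>0$ such that the conclusion holds for all $N\ge N_0$ and $\varepsilon\le\varepsilon_0$.

(i) If $\Phi_s(\tau_L-p)>1-\tau_L$, then every informed policy, at every intensity, has $\mu(\mathcal E)\le\varepsilon^{\nu N}$.

(ii) If $\Phi_s(\tau_L-p)<1-\tau_L$ and
$$\tau_H<\min\{p,\;1-\tau_L-\Phi_s(\tau_L-p)\},$$
then some deterministic open-loop policy has $\mu(\mathcal E)\ge1-\varepsilon^{\nu N}$.

*Proof.* Note that $(1-\tau_L)N\le N-K_L\le(1-\tau_L)N+1$. In case (i), Proposition III.1 and Eq. (II.4) give
$$\mu(\mathcal E)=f_{K_L}/\kappa\le(2C\ell)^N\varepsilon^{N(\Phi-(1-\tau_L))-2}.$$
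In case (ii), apply Proposition III.2 with $\gamma=(1-\tau_L-\Phi-\tau_H)/2$. Lemma II.4(iii) gives
$$1-\mu(\mathcal E)\le N(R+2)(4C)^N\varepsilon^{\gamma N}.$$
Both $\ell$ and $R$ grow more slowly than any positive power of $1/\varepsilon$. Each bound is therefore at most $\varepsilon^{\nu N}$ for suitable $\nu,N_0,\varepsilon_0$. ∎

Thus, when the planner may choose the intensity, the critical share is
$$p_c(s)=\inf\{p\in(0,\tau_L):\Phi_s(\tau_L-p)<1-\tau_L\}.$$
It is the same for informed and open-loop planners.

**Corollary III.4 (From no barrier to the static barrier).** We have $p_c(s)=0$ for $s\le1-\tau_L$, and $p_c(s)<2\tau_L-1$ for every $s$. For all sufficiently large $s$,
$$p_c(s)=2\tau_L-2+s\big(1-e^{-1/s}\big)=2\tau_L-1-\frac1{2s}+O(s^{-2}).$$

*Proof.* The first two claims follow from $\Phi_s(y)<s$ and $\Phi_s(y)<y$ for $0<y<1$. For $y\ge1-e^{-1/s}$, direct integration gives
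$$\Phi_s(y)=y-1+s\big(1-e^{-1/s}\big).$$
For large $s$, the solution of $\Phi_s(\tau_L-p)=1-\tau_L$ has $p>0$ and $\tau_L-p\ge1-e^{-1/s}$. ∎

The barrier of [4] is therefore robust to slow reassignment. If $R/\log(1/\varepsilon)\to\infty$, every share below $2\tau_L-1$ fails in large populations, whatever the planner observes. If $R/\log(1/\varepsilon)\to0$, arbitrarily small positive shares succeed at sufficiently high intensity.

### D. Example: The critical share in closed form

For $\tau_L=2/3$, the formula in Corollary III.4 applies whenever it is nonnegative and $(1+s)(1-e^{-1/s})\le4/3$. Nonnegativity forces $s>1$. The second condition then follows from $1-e^{-t}\le t-t^2/2+t^3/6$ with $t=1/s$. Since $p_c$ is nondecreasing,
$$p_c(s)=\Big(s\big(1-e^{-1/s}\big)-\tfrac23\Big)^+ .$$

| $s$ | $\le1.14$ | $2$ | $5$ | $10$ | $\to\infty$ |
|---|---|---|---|---|---|
| $p_c(s)$ | $0$ | $0.120$ | $0.240$ | $0.285$ | $1/3$ |

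## IV. Unrestricted Reassignment in a Finite Population

We now drop the speed limit, fix $N$, and let $\varepsilon\to0$. Constants in this section may depend on $N$, but not on $\varepsilon$ or on the policy. Write
$$u=K_H+1,\qquad v=n-K_H,\qquad z=N-K_L.$$

### A. Anonymous planners

We first show that the share condition continues to bind on the pool.

**Proposition IV.1 (Small pools fail).** Suppose $g=2K_L+1-N-m\ge0$, and let $r=\varepsilon/(1-\varepsilon)$. For every $\varepsilon\in(0,1/2)$, every informed policy with pool size $m$ satisfies $\mu(\mathcal E)\le r^g/(1+r^g)$.

*Proof.* Put $N'=N-m$ and $K'=K_L-m\ge0$, so that $g=2K'+1-N'$. Let $Y_t$ be the set of $A$-players in an auxiliary BRM process on the $N'$ agents outside the pool. It starts empty, and its best response is $A$ exactly when $|Y_t|>K'$.

Couple the two processes using the same reviser and one uniform variable per step. The reviser chooses $A$ if this variable is below her probability of doing so. The process $Y$ stays put when a pool member is drawn. By induction, $Y_t$ contains every $A$-player outside the pool, because this inclusion makes $q_t>K_L$ imply $|Y_t|>K'$.

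The birth-death chain $|Y_t|$ has stationary weights $\binom{N'}{j}r^{\min\{j,\,2K'+1-j\}}$. For $j>K'$, we have $N'-j\le K'$, and the weight of $j$ is $r^g$ times the weight of $N'-j$. Hence $\{j>K'\}$ has stationary probability at most $r^g/(1+r^g)$. ∎

**Theorem IV.2 (Exact condition for anonymous planners).** Let $n\le m\le N$. Some family of anonymous policies with pool size $m$ selects $C_A$ if and only if
$$m>2K_L+1-N\quad\text{and}\quad K_H+1<\max\{N-K_L,\;n-K_H\}.\tag{IV.1}$$
In that case, an open-loop family does so.

*Proof.* *Necessity.* The first condition is necessary by Proposition IV.1. Suppose the second fails, so that $u\ge\max\{z,v\}$.

Condition on the seed and on a history ending at $C_A$. Consider the event that the count falls by one at each of the next $N-K_H$ steps. Because the policy is anonymous, the modified sets used along this event are determined in advance.

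Let $k=\min\{N-n,\;K_L-K_H\}$. For each of the last $k$ of these steps, name an agent who is unmodified at that step. The agents can be chosen distinct, since $N-n\ge k$ are available each time. Name other distinct agents for the earlier steps, and let every named agent switch to $B$ at her step.

The last $k$ switches are best responses. The sequence thus needs at most $N-K_H-k=\max\{z,v\}$ mutations, and it ends with a move from $K_H+1$ to $K_H$. Therefore
$$f_{K_H}\ge(2N)^{-N}\varepsilon^{\max\{z,v\}}\mu_N .$$
On the other hand, $f_0=\varepsilon\mu_0$, and $U/D=O(\varepsilon)$ for $1\le q\le K_H$. Lemma II.4(i) gives $f_{K_H}=O(\varepsilon^u)\mu_0$. It follows that $\mu_N=O(\mu_0)$, so $\mu_N$ stays bounded away from one.

*Sufficiency.* Take the pool $\{1,\dots,m\}$, and put $S^0=\{1,\dots,n\}$ and $\sigma=1/(2N)$. At each step, independently, use $S^0$ with probability $1-\varepsilon^\sigma$. Otherwise, replace agent $n$ for that step by a uniform member of $\{n,\dots,m\}$.

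The resulting Markov chain is a regular perturbation of the static best-response dynamics. The recurrent states of those dynamics are $C_B$, $C_A$, and, exactly when $K_H<n\le K_L$, the polarized state $P=S^0$ [4, Proposition III.2].

A switch has resistance $0$ if it is a best response under $S^0$. It has resistance $\sigma$ if it is a best response only under another available set, and resistance $1$ otherwise. Let $r(\cdot,\cdot)$ denote the least total resistance of a path. By [2, Theorem 4], it suffices to show that $C_A$ is the only root of a minimum-resistance spanning tree on the recurrent states.

Put $w=(K_L+1-m)^+$. The first condition in Eq. (IV.1) says that $w<z$. From $C_B$, let the $\max\{u,w\}$ agents with the highest labels switch to $A$. Then let the rest of the pool switch, each while modified. The count is now at least $\min\{N,m+w\}>K_L$, and best responses lead to $C_A$. From $P$, let the rest of the pool switch first, followed by $w$ other agents. Since $N\sigma=1/2$,
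$$r(C_B,C_A)\le\max\{u,w\}+\tfrac12,\qquad r(P,C_A)\le w+\tfrac12<z .$$
Every edge leaving $C_A$ has resistance at least $z$, and every edge leaving $C_B$ has resistance at least $u$.

Suppose first that $u<z$. Every edge into $C_A$ is then cheaper than every edge out of it. In a tree with another root, delete the edge out of $C_A$ and join the old root to $C_A$. This standard exchange (cf. [11]) gives a strictly cheaper tree rooted at $C_A$.

It remains to treat $z\le u<v$. If $n>K_L$, then Eq. (II.1) holds, and we use the static policy instead. Otherwise $P$ is recurrent, and $r(C_B,P)\le u$. The tree $C_B\to P\to C_A$ costs at most $u+r(P,C_A)<u+z$. Every tree rooted at $P$ costs at least $u+z$.

Finally, on a path from $P$ or $C_A$ to $C_B$, at least $v$ distinct members of $S^0$ switch to $B$ at counts above $K_H$. Each such switch costs $1$, except possibly that of agent $n$, which costs at least $\sigma$. Hence every edge into $C_B$ costs at least $v-1+\sigma>u$.

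A tree rooted at $C_B$ contains one such edge. Its other edge is $P\to C_A$, or $C_A\to P$, or a second edge into $C_B$, and each of these costs at least $r(P,C_A)$. The tree therefore costs more than $u+r(P,C_A)$. ∎

Setting $m=n$ recovers Eq. (II.1), while setting $m=N$ removes the share condition. No anonymous policy weakens the intensity condition, even by one agent.

### B. Informed planners

In the descent used above, the planner cannot tell which agents have already switched to $B$, so she may spend her modifications on them. An informed planner can instead protect the remaining $A$-players.

**Theorem IV.3 (Exact condition for informed planners).** With no restriction on the pool, some family of informed policies selects $C_A$ if and only if
$$K_H+1<N-K_L+\big(\min\{n-1,K_L\}-K_H\big)^+.\tag{IV.2}$$

*Proof.* Let $v'=(\min\{n-1,K_L\}-K_H)^+$. By Eq. (II.2), every policy has $U/D=O(\varepsilon)$ at the $u-1$ counts $1\le q\le K_H$. It has $U/D=O(1/\varepsilon)$ at all counts $0<q<N$.

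If $K_H<q\le K_L$ and $q\ge n$, then $U/D=O(1)$. Indeed, either some $A$-player is unmodified, so that $D\ge1/(2N)$, or $S_t=X_t$, so that $U/D=(N-n)/n$.

This leaves $z-1+v'$ counts at which we use the bound $O(1/\varepsilon)$. Since $f_0=\varepsilon\mu_0$ and $f_{N-1}=\varepsilon\mu_N$, Lemma II.4(i) gives
$$\mu_N=O\big(\varepsilon^{\,u-z-v'}\big)\mu_0 .$$
Selection is thus impossible when $u\ge z+v'$.

Now suppose $u<z+v'$. At counts $K_H<q\le K_L$, modify $\min\{q,n-1\}$ of the $A$-players, and fill the remaining places with $B$-players. At other counts, the choice is irrelevant. The count is then a birth-death chain, and each of the above orders for $U/D$ is attained.

Consequently, $\mu_0=O(\varepsilon)\mu_N$, and $\mu_q=O(\mu_0)$ for $q\le K_H$. For $K_H<q<N$, we have $U\ge1/(2N)$ and $f_q=O(f_{N-1})=O(\varepsilon)$, so $\mu_q=O(\varepsilon)$. Hence $\mu_N\to1$. ∎

### C. Large-population interpretation

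**Corollary IV.4 (Critical shares).** Suppose speed and pool size are unrestricted. The infimum share that selects $C_A$ in all sufficiently large populations is given below. If $\tau_H>1/2$, no policy selects $C_A$ in large populations.

| Planner | $\tau_H<1-\tau_L$ | $1-\tau_L<\tau_H<1/2$ |
|---|---|---|
| Static [4] | $2\tau_L-1$ | $\max\{2\tau_L-1,\,2\tau_H\}$ |
| Open-loop or anonymous | $0$ | $2\tau_H$ |
| Informed | $0$ | $2\tau_H-(1-\tau_L)$ |

*Proof.* Divide Eqs. (II.1), (IV.1), and (IV.2) by $N$, with $m=N$, and let $N\to\infty$. ∎

For example, lower the intensity in Section II-D to $\beta_H=0.5$. Then $\tau_H\approx0.371$ and $K_H=37$. Static and anonymous planners both need to modify $76$ of the $100$ agents at a time, whereas an informed planner needs $43$.

## V. Unrestricted Reassignment at a Fixed Mutation Probability

The zeros in Corollary IV.4 arise when $\varepsilon\to0$ first. We now find the share needed when $N\to\infty$ first. Throughout this section, $\tau_H<1-\tau_L$.

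Call a share *sufficient* for a class of policies if some sequence of policies in the class has $\mu(\mathcal E)\to1$ as $N\to\infty$. Call it *insufficient* if every such sequence has $\mu(\mathcal E)\to0$. By Proposition IV.1, every $p<2\tau_L-1$ is insufficient for static policies, at every $\varepsilon$.

### A. Ascents under anonymous policies

The count need not be Markov under an anonymous policy, and the planner may try to infer who plays $A$. We limit the value of such inference using Brègman's inequality [12]. It states that an $N\times N$ zero-one matrix with positive row sums $r_1,\dots,r_N$ has permanent at most $\prod_i(r_i!)^{1/r_i}$.

Define
$$\eta=\sqrt{\hat p},\qquad q_1=\lceil\eta N\rceil,\qquad M=K_L+1-q_1,\qquad\tilde p=\varepsilon+(1-2\varepsilon)\frac{(n!)^{1/n}}{(N!)^{1/N}}.$$
An *ascent* starts at time $t$ if $q_t=q_1$ and the count then reaches $K_L+1$ before $q_1-1$.

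**Proposition V.1 (Probability of an ascent).** Suppose $\eta<1/9$ and $q_1\le K_H$. Under any anonymous policy, given the seed and the history up to time $t$, an ascent starts at $t$ with probability at most
$$\Gamma=(1-3\sqrt\eta)^{-N}\,\varepsilon^{K_H+1-q_1}\,\tilde p^{\,K_L-K_H}\prod_{j=0}^{M-1}\frac{N-j}{q_1+j}.$$

*Proof.* During an ascent, at least $M$ distinct agents switch to $A$. *Mark* the first $M$ steps at which an agent switches to $A$ for the first time since $t$. The $j$th marked step starts from a count of at most $q_1+j-1$. The first $K_H+1-q_1$ marked steps are therefore mutations.

Record an ascent as a word whose letters are *hold*, *down*, *unmarked up*, and *marked up*. The word determines the counts and, by anonymity, the modified sets. Let $S^{(j)}$ be the set used at the $j$th marked step.

Fix a word and the distinct agents $i_1,\dots,i_M$ who make its marked steps. By Eq. (II.3), the conditional probabilities of a hold, a down move, and an unmarked up move are at most $1-x+\hat p$, $x$, and $\hat p$, respectively. The $j$th marked step has conditional probability at most $e_j(i_j)/N$, where
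$$e_j(i)=\begin{cases}\varepsilon,&j\le K_H+1-q_1,\\ \varepsilon+(1-2\varepsilon)\mathbf 1\{i\in S^{(j)}\},&\text{otherwise.}\end{cases}$$

*Sum over agents.* Let $\pi$ be a uniform permutation of the agents. For any $k$ specified indices $j$, apply Brègman's inequality to $k$ rows of sum $n$ and $N-k$ rows of sum $N$. This gives
$$\Pr\big(\pi(j)\in S^{(j)}\text{ for these }j\big)\le\Big(\frac{(n!)^{1/n}}{(N!)^{1/N}}\Big)^k.$$
Expanding the product of the $e_j$, we obtain
$$\sum_{i_1,\dots,i_M\text{ distinct}}\ \prod_{j=1}^M\frac{e_j(i_j)}N=\mathbb E\Big[\prod_{j=1}^Me_j(\pi(j))\Big]\prod_{j=0}^{M-1}\frac{N-j}N\le\varepsilon^{K_H+1-q_1}\tilde p^{\,K_L-K_H}\prod_{j=0}^{M-1}\frac{N-j}N.\tag{V.1}$$
This bound does not depend on the word.

*Sum over words.* Summing over the number of holds before a move gives a factor $1/(x-\hat p)$. This is at most $1/((1-\eta)x)$, because $x\ge\eta$ and $\hat p=\eta^2$. Apart from a factor $1/(1-\eta)$ per move, a down move now has weight $1$, a marked up move has weight $1/x$, and an unmarked up move has weight $\eta^2/x$.

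A sequence of moves with $k$ down moves has $M$ marked and $k$ unmarked up moves. It includes an up move from each count $q_1,\dots,K_L$. Each of its other $k$ up moves has $1/x\le1/\eta$. Its weight is thus at most
$$(1-\eta)^{-M-2k}\,\eta^k\prod_{q=q_1}^{K_L}\frac Nq .$$
There are at most $\binom{M+2k}{2k}4^k$ such sequences. Using $\sum_i\binom{M+i}{i}\xi^i=(1-\xi)^{-M-1}$ and $M+1\le N$, we get
$$\sum_{k\ge0}\binom{M+2k}{2k}\frac{(4\eta)^k}{(1-\eta)^{M+2k}}\le(1-\eta-2\sqrt\eta)^{-M-1}\le(1-3\sqrt\eta)^{-N}.$$
Multiplying by $\prod_qN/q$ and by the bound in Eq. (V.1) gives $\Gamma$. ∎

### B. The critical share

Define
$$\alpha=\frac{1-\tau_L-\tau_H}{\tau_L-\tau_H},\qquad\theta_*=\exp\Big(\frac1{\tau_L-\tau_H}\int_{\tau_H}^{\tau_L}\log(1-x)\,dx\Big).$$
Both numbers lie in $(0,1)$.

**Theorem V.2 (Power law with sharp constants).** Suppose $\tau_H<1-\tau_L$. Fix $\theta>0$, and let $p=\theta\varepsilon^\alpha$. The following hold for all sufficiently small $\varepsilon$.

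(i) If $\theta>1$, then $p$ is sufficient for open-loop policies. If $\theta<1$, it is insufficient for anonymous policies.

(ii) If $\theta>\theta_*$, then $p$ is sufficient for informed policies. If $\theta<\theta_*$, it is insufficient for informed policies.

*Proof.* Here $o(1)$ denotes a term that vanishes when first $N\to\infty$ and then $\varepsilon\to0$. Since $\alpha<1$, Stirling's formula shows that $\hat p$ and $\tilde p$ both equal $(\theta+o(1))\varepsilon^\alpha$. We may therefore assume $\hat p<\tau_H$, $n\le N-K_L$, and the hypotheses of Proposition V.1.

Let $H=\int_0^{\tau_L}\log\frac{1-x}x\,dx$, the binary entropy of $\tau_L$. By Eq. (II.4),
$$N^{-1}\log\kappa=H-(1-\tau_L)\ell+o(1).$$
Since $\tau_H+\alpha(\tau_L-\tau_H)=1-\tau_L$, the quantity $V=H-\tau_H\ell+(\tau_L-\tau_H)\log\hat p$ satisfies
$$V=N^{-1}\log\kappa+(\tau_L-\tau_H)\log\theta+o(1).\tag{V.2}$$

*Two policies.* The *uniform* policy draws $S_t$ uniformly and independently at each step. The *targeted* policy modifies only $B$-players whenever $q\le K_L$. Under either policy, the count is a birth-death chain.

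For $q\le K_H$, its ratio of up to down probabilities is $\rho_q=\varepsilon(1-x)/((1-\varepsilon)x)$. For $K_H<q\le K_L$, the ratios are
$$\rho_q^{\rm unif}=\frac{\hat p\,(1-x)}{(1-\hat p)\,x},\qquad\rho_q^{\rm targ}=\frac{\hat p-\varepsilon x}{(1-\varepsilon)x}.$$
Let $q_0=\lfloor\varepsilon N\rfloor$ and $\Pi=\prod_{q=q_0+1}^{K_L}\rho_q$. Riemann sums give
$$N^{-1}\log\Pi^{\rm unif}=V+o(1),\qquad N^{-1}\log\Pi^{\rm targ}=V-(\tau_L-\tau_H)\log\theta_*+o(1).\tag{V.3}$$

*Sufficiency.* For both policies, $\rho_q\ge1$ when $q\le q_0$, and $\rho_q<1$ when $q_0<q\le K_L$. Hence
$$f_q\le f_{q_0}=f_{K_L}/\Pi\le\kappa/\Pi\qquad(q\le K_L).$$
Since $U\ge\varepsilon/N$ at these counts, $1-\mu(\mathcal E)\le N^2\kappa/(\varepsilon\Pi)$. By Eqs. (V.2) and (V.3), for small $\varepsilon$ this bound vanishes exponentially in $N$ under the uniform policy if $\theta>1$. It does so under the targeted policy if $\theta>\theta_*$.

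*Insufficiency for informed policies.* For $K_H<q\le K_L$, Eq. (II.3) shows that every policy satisfies
$$\frac UD=1-\frac{x-\hat p}D\le1-\frac{x-\hat p}{(1-\varepsilon)x}=\rho_q^{\rm targ}.$$
Lemma II.4 gives $\mu(\mathcal E)=f_{K_L}/\kappa\le\Pi^{\rm targ}/\kappa$. For small $\varepsilon$, this tends to zero if $\theta<\theta_*$.

*Insufficiency for anonymous policies.* By Eq. (II.3), the count is a supermartingale while $q_1<q\le K_L$. After each exit from $\mathcal E$, it therefore reaches $q_1$ before $K_L+1$ with conditional probability at least $1/N$. If it does so and later returns to $\mathcal E$, its last visit to $q_1$ before that return starts an ascent. Proposition V.1 thus gives $f_{K_L}\le N\Gamma$.

Since $\eta=o(1)$ and $\eta\ell=o(1)$, we have $N^{-1}\log\Gamma=V+o(1)$. By Eq. (V.2), for small $\varepsilon$ the bound $\mu(\mathcal E)\le N\Gamma/\kappa$ tends to zero if $\theta<1$. ∎

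For the game in Section II-D with $\beta_H=2$, we have $\alpha\approx0.484$ and $\theta_*\approx0.628$. The static barrier $1/3$ is replaced by a share asymptotic to $\varepsilon^{\alpha}$. Observing counts saves nothing to leading order, and observing individual actions saves about $37\%$.

## VI. Concluding Remarks

We determined how far reassignment can improve the intervention conditions of [4]. The share barrier $2\tau_L-1$ withstands every policy whose replacements are much more than $\log(1/\varepsilon)$ revisions apart, and it falls to zero along an explicit curve on that scale. Without a speed limit, the intensity condition remains exact for anonymous planners and is weakened only by observing individual actions. When $\tau_H<1-\tau_L$ and the population grows first, the necessary share is a power of the mutation probability.

These results concern long-run frequencies under BRM in a well-mixed, initially homogeneous population. They do not imply fast convergence, since no policy has any effect until mutations alone have raised the count above $K_H$. In addition, Theorem III.3 identifies the critical share when the intensity may be chosen freely. The exact trade-off between share and speed at a prescribed moderate intensity remains open.

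## VII. AI Disclosure

This manuscript, including its proofs, was written by an AI system (Claude). It has not been refereed or formally verified.
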